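# When Learning Needs Only Finite Memory: Turn-Based Mean-Payoff Games with Arbitrarily Small Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of the long-run average reward in turn-based stochastic games, which include Markov decision processes. The unknown distributions range, independently from state to state, over known semialgebraic sets. Transitions known to exist may have arbitrarily small probability; a lower bound is required only for transitions whose existence is uncertain. No connectivity is assumed.

We prove that if strategies with unlimited memory can come arbitrarily close to the value in expectation, uniformly over all instances, initial states and opponents, then so can deterministic finite automata. The games in which this is possible are characterized by the absence of a finite obstruction, which is decidable in polynomial space. Counterexamples show that neither the independence nor the remaining lower bound can be dropped, and that the result does not extend to almost-sure guarantees or to games with small positive regret.

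## 1 INTRODUCTION

**Stochastic games** model a controller that faces both chance and an opponent. Markov decision processes (MDPs) are the case without an opponent. If a turn-based game is known, its long-run average reward, or mean payoff, can be optimized without memory (Gillette, 1957; Liggett and Lippman, 1969). If it is unknown, the controller must learn while playing, and the usual algorithms do so with counters of unbounded size.

**Finite-memory learning** asks for a controller whose size is fixed in advance. Křetínský, Michel, Michel and Pérez (2020) construct such controllers for MDPs with partially known topology, which they call *modal*, and prove them almost surely near-optimal. Their results have two restrictions besides the absence of an opponent.

(1) The controller needs a lower bound $\mathbf p_{\min}$ on all nonzero probabilities, and it grows without bound as $\mathbf p_{\min}\to0$. The authors regard this assumption as a necessary price of finite memory.

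(2) Unless the MDP is strongly connected, optimality is measured within one end component. The true value is given up because some MDPs cannot be learned at all.

This leaves the basic question open: *when the true value can be learned, does learning it require unbounded memory?*

**Example 1.** In state $s$ the controller can quit for good, earning $1/2$ per step, or let the opponent choose one of several routes back to $s$. The routes pass through states with rewards $0$ or $1$. State $i$ loops with probability $1-p_i$ and otherwise moves on, where $p_i\in(0,1)$ is unknown. The controller should quit if some route averages less than $1/2$, and should not quit if all average more. This irreversible decision compares sums of the numbers $1/p_i$, none of which a fixed automaton can store even approximately. Moreover, the opponent decides which states are sampled, and may reveal a route arbitrarily late.

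**Our contributions** concern turn-based games with independent semialgebraic uncertainty at each state, and with a probability bound only on transitions that may be absent (Section 2.3).

- A finite automaton can answer semialgebraic questions about the unknown probabilities, however small they are. With high probability, all its answers are exactly right for one common instance close to the true one (Theorem 1).
- In every such game, a deterministic finite automaton secures, with high probability, nearly the value of the states in which the play ends up (Theorem 2).
- **Main result.** If arbitrary strategies achieve arbitrarily small regret from all initial states, then so do deterministic finite automata. For a game with $n$ states, this happens exactly when it happens for every set of at most $n$ instances (Theorem 3). The property is in PSPACE and coNP-hard (Theorem 4).
- Four counterexamples delimit these results (Section 6).

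Our guarantees hold in expectation or with high probability. The almost-sure guarantee of Křetínský et al. (2020) is in general impossible without $\mathbf p_{\min}$. We give no bound on the time needed to converge.

**Related work.** The closest results are those of Křetínský et al. (2018, 2020), which treat MDPs and use $\mathbf p_{\min}$. Statistical model checking of stochastic games also uses it (Ashok et al., 2019). Online algorithms for games (Brafman and Tennenholtz, 2002; Wei et al., 2017) rely on mixing or diameter assumptions. Communicating MDPs can be learned without knowing such parameters (Tuynman et al., 2024; Lee et al., 2026). In all these algorithms the memory grows with the elapsed time or with a parameter such as the diameter. Without connectivity, learning can be impossible (see, e.g., Wang and Si, 2026).

For *finitely* many candidate MDPs and parity objectives, Raskin and Sankur (2014) and Chatterjee et al. (2025) characterize when one strategy wins in all candidates with probability close to one. We share with them the idea of sampling inside end components before making an irreversible move. Finitely many candidates are separated by a fixed gap, however, and ours are not. Our safe edges are a conditional form of the never-worse relation (Le Roux and Pérez, 2018; Engelen et al., 2023).

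Finite-memory testing and bandits were studied by Hellman and Cover (1970) and Cover and Hellman (1970). Section 3 combines several known ideas: automata that process coins of unknown bias (von Neumann, 1951; Mossel and Peres, 2005), Bernoulli races (Dughmi et al., 2017), and controlled perturbation from computational geometry (Halperin and Shelton, 1998; Mehlhorn et al., 2011). The stability of game values under multiplicative perturbations is due to Solan (2003).

## 2 PRELIMINARIES

We write $\mathrm{Dist}(S)$ for the real probability distributions on a finite set $S$. *Semialgebraic* always means defined by a Boolean combination of polynomial inequalities with rational coefficients. A function is semialgebraic if its graph is.

We use two standard facts, both effective (van den Dries, 1998; Basu et al., 2006). Semialgebraic sets are closed under first-order quantification. For every semialgebraic relation, some semialgebraic function chooses a related $y$ for each $x$ that has one.

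### 2.1 MARKOV CHAINS

Consider a Markov chain with $n$ states, transition matrix $P$ and state rewards $R(q)\in[0,1]$. The **mean payoff** of a run $q_0q_1\dots$ is
$$\mathbf{MP}=\liminf_{t\to\infty}\frac1t\sum_{i<t}R(q_i).$$
Its expectation from $q$ is $(P^*R)(q)$, where $P^*$ is the Cesàro limit of the powers of $P$.

The Markov chain tree theorem (Leighton and Rivest, 1986) describes $P^*$. Take the spanning forests of the transition graph that are directed towards their roots and have exactly one root in each recurrent class and no other root. Weigh each by the product of its edge probabilities. Then $P^*(q,q')$ is the fraction of the total weight carried by the forests in which $q$ has root $q'$.

Two chains on the same states are **$\eta$-close** if $P\le(1+\eta)P'$, $P'\le(1+\eta)P$ and $|R-R'|\le\eta$ entrywise.

**Lemma 1** (cf. Solan, 2003). *The expected mean payoffs of $\eta$-close chains differ by at most $3n\eta$.*

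*Proof.* The chains have the same forests, each with fewer than $n$ edges. Hence $P^*\ge(1+\eta)^{-2n}P'^*\ge(1-2n\eta)P'^*$. This gives $P^*R\ge P'^*R'-(2n+1)\eta$, and the other direction is symmetric. □

### 2.2 STOCHASTIC GAMES

**Definition 1.** An *arena* is a finite directed graph $(Q,E)$ in which every state $q$ has a nonempty successor set $E(q)$. Its $n=|Q|$ states are partitioned into Max states, Min states and random states. A *game* $\theta=(P,R)$ on the arena assigns a distribution $P_q\in\mathrm{Dist}(E(q))$ to each random state and a reward $R(q)\in[0,1]$ to each state.

Max (the controller) and Min (the opponent) choose the successors of their own states. A *strategy* maps the states and rewards seen so far, including the current ones, to a distribution over successors. It is *positional* if it always picks the same successor of each state. We write $\mathrm{Inf}$ for the set of states visited infinitely often.

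**Values.** The value $\mathbf{Val}_\theta(q)=\sup_\sigma\inf_\tau \mathrm E^{\sigma,\tau}_{\theta,q}[\mathbf{MP}]$ is guaranteed for each player by a positional strategy that works from all states (Liggett and Lippman, 1969; for MDPs see Puterman, 2005; Gimbert, 2007). At a Max, Min or random state, the value is respectively the maximum, minimum or average of the successors' values. An edge $(q,q')$ from a Max state is **losing** in $\theta$ if $\mathbf{Val}_\theta(q')<\mathbf{Val}_\theta(q)$.

The value is thus a max-min of finitely many Markov chain payoffs. By the tree theorem, it is semialgebraic in $\theta$. Closeness of games is defined as for chains. By Lemma 1, values differ by at most $3n\eta$ between $\eta$-close games, and so do the payoffs guaranteed by a fixed positional strategy.

A *subgame* is obtained by passing to a subgraph in which every state has a successor and every random state keeps all its edges of positive probability.

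**Lemma 2.** *Let $\pi$ be a positional strategy of Max in a subgame, guaranteeing expected mean payoff $g(q)$ from $q$ in that subgame. Under any strategies in the whole game, almost every run that eventually stays in the subgame and follows $\pi$ satisfies $\mathbf{MP}\ge\limsup_i g(q_i)$. The symmetric statement holds for Min.*

*Proof.* Fix a time $t$ and condition on a history of that length ending in the subgame. Change the strategies so that from then on both players stay in the subgame and Max follows $\pi$. This can be done without affecting the runs that do so anyway. Since $\mathbf{MP}$ ignores prefixes, its conditional expectation at any time $i\ge t$ is now at least $g(q_i)$. By Lévy's theorem, these conditional expectations converge to $\mathbf{MP}$ almost surely. Take the union over $t$ and the histories. □

**Types of strategies.** A *finite-memory strategy* has a finite set $M$ of memory elements, with a fixed initial element. At each step it updates its memory from the current state and reward, and then chooses its move from the memory and the state. Our constructions are deterministic and use rewards only through finitely many rational thresholds. Our lower bounds allow randomized moves and updates.

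### 2.3 ASSUMPTIONS

**Definition 2.** A *modal game* $\mathcal G$ is an arena together with a nonempty semialgebraic set $U_q\subseteq\mathrm{Dist}(E(q))$ for each random state, and a nonempty closed interval $I_q\subseteq[0,1]$ with rational endpoints for each state. Its *instances* are all games with $P_q\in U_q$ and $R(q)\in I_q$.

**Knowledge.** Max knows $\mathcal G$ and observes a single run of an unknown, fixed instance. Min's strategy may depend on the instance and on Max's strategy.

**Independence.** The instances form a product over the states, a condition also called rectangularity. Two instances *agree on* $X\subseteq Q$ if their distributions and rewards coincide at the states of $X$.

**A bound for uncertain edges.** An edge from a random state $q$ is a *must edge* if its probability is positive throughout $U_q$, and a *may edge* otherwise. We assume a known rational $\gamma>0$ such that every may edge always has probability $0$ or at least $\gamma$. Must edges need no bound, so the assumption is void when the topology is known.

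These assumptions are in force throughout Sections 3–5. An MDP with actions and transition rewards fits the model by splitting each step into a choice of action, a random move, and a state carrying the reward. This divides all mean payoffs by three. In particular, the modal MDPs of Křetínský et al. (2020) are covered, even after deleting their bound on must transitions.

### 2.4 PROBLEM STATEMENT

The *regret* of a strategy $\sigma$ on a set $\Theta$ of instances is
$$\sup_{\theta\in\Theta}\ \max_{q\in Q}\ \sup_\tau\ \Big(\mathbf{Val}_\theta(q)-\mathrm E^{\sigma,\tau}_{\theta,q}[\mathbf{MP}]\Big).$$
The set $\Theta$ is **learnable** if there are strategies with arbitrarily small regret on it. The modal game is learnable if the set of all its instances is. We ask which modal games are learnable, and whether finite memory is then enough.

Throughout, $\varepsilon\in(0,1/2]$ is rational. Exponents written $O(1)$ depend on $\mathcal G$, but not on the instance or the accuracy parameters.

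## 3 OBSERVING WITH FINITE MEMORY

A finite automaton cannot reliably decide whether $p>1/2$ for all coins with $p\neq1/2$. We show that it can decide such questions after each probability has been multiplied by a random factor close to one.

### 3.1 SIGN TESTS

Fix a rational $\eta\in(0,1)$ and a positive integer $N$, and let $\Gamma=\{1+j\eta/N:0\le j<N\}$. For a polynomial $g$, let $\|g\|$ be the largest absolute value of a coefficient. The next lemma is a quantitative form of the argument of Schwartz (1980).

**Lemma 3.** *Let $g\ne0$ be a real polynomial in $m$ variables, of degree at most $d$ in each. Put $c=(\eta/3N)^d/(d+1)$. For $u$ uniform in $\Gamma^m$,*
$$\Pr\big[\,|g(u)|<c^m\|g\|\,\big]\le md/N .$$

*Proof.* First let $m=1$. Any $d+1$ points of $\Gamma$ lie in $[1,2]$ and are at least $\eta/N$ apart. The coefficients of their Lagrange basis polynomials are therefore at most $(3N/\eta)^d$ in absolute value. If $|g|<c\|g\|$ held at all these points, interpolation would give $\|g\|<\|g\|$. So it holds at no more than $d$ points.

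In general, view $g$ as a polynomial in $u_2,\dots,u_m$ whose coefficients are polynomials in $u_1$. One of these has norm $\|g\|$. Substituting $u_1$ thus leaves norm at least $c\|g\|$, except with probability $d/N$. Repeat for the other variables. □

Now let $f(w)=\sum_\alpha c_\alpha w^\alpha$ be a rational polynomial with $k\ge1$ nonzero terms, in $m$ variables, of degree at most $d$ in each. Each variable belongs to an edge $e=(q,q')$ with unknown probability $p_e=P_q(q')>0$. Given $u\in\Gamma^m$, we want the sign of $f(up)$, where $up$ is the coordinatewise product. For $\delta\in(0,1)$ set
$$\kappa=\frac{c^m\min_\alpha|c_\alpha|}{k},\qquad H=2^{md}\sum_\alpha|c_\alpha|,\qquad K=\Big\lceil \frac{2H^2}{\kappa^2}\ln\frac2\delta\Big\rceil .$$
None of these numbers depends on $p$. The *sign test* works in rounds.

- **Sample:** For each term $\alpha$, draw $\alpha_e$ fresh samples from $P_q$ for each edge $e=(q,q')$. Put $B_\alpha=1$ if every sample follows the edge for which it was drawn, and $B_\alpha=0$ otherwise.
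- **Discard:** If all $B_\alpha$ are zero, ignore the round without counting it.
- **Decide:** After $K$ counted rounds, output the sign of the sum, over these rounds, of $Z=\sum_\alpha c_\alpha u^\alpha B_\alpha$.

The test stores $u$, its progress in the current round, and $k+1$ counters bounded by $K$. It is thus a deterministic finite automaton.

**Lemma 4.** *For every positive $p$, the test halts almost surely. If $N\ge2md/\delta$ and $u$ is uniform and independent of the samples, it outputs the sign of $f(up)$ with probability at least $1-\delta$.*

*Proof.* We have $\mathrm E[B_\alpha]=p^\alpha$. A round is therefore counted with some probability $s$ satisfying $0<s\le\sum_\alpha p^\alpha$, and the test halts.

The polynomial $u\mapsto f(up)$ has norm
$$\max_\alpha|c_\alpha|p^\alpha\ \ge\ \frac{\min_\alpha|c_\alpha|}{k}\sum_\alpha p^\alpha .$$
By Lemma 3, $|f(up)|\ge\kappa s$ except with probability $\delta/2$. Fix such a $u$. The values of $Z$ in the counted rounds are i.i.d., lie in $[-H,H]$, and have mean $f(up)/s$, which is at least $\kappa$ in absolute value. By Hoeffding's inequality, the output is wrong with probability at most $\exp(-K\kappa^2/2H^2)\le\delta/2$. □

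### 3.2 THE OBSERVER

A **query on $X$** is a semialgebraic function from the instances to a finite set that takes equal values on instances agreeing on $X$. Let $\tilde R(q)$ be the result of rounding $R(q)$ down to the grid $\min I_q+\eta\mathbb N$.

**Theorem 1.** *Fix a query $\Phi_X$ on each nonempty $X\subseteq Q$, and let $1/\eta,1/\delta\ge2$ be integers. One can compute a deterministic finite automaton, the* observer, *which reads the run and announces at most one answer for each $X$, with the following property.*

*For every instance $\theta$, initial state and pair of strategies, there are instances $\theta_0,\theta_1,\dots$ and a stopping time $T$ with $\Pr[T<\infty]\le\delta$ such that:*

1. *Each $\theta_t$ is determined by $\theta$ and the history up to time $t$, has rewards $\tilde R$, and is $\eta$-close to $\theta$. The sequence changes at most $n$ times.*
2. *If $t<T$, any answer for $X$ announced by time $t$ equals $\Phi_X(\theta_t)$.*
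3. *Almost surely on $\{T=\infty\}$, every nonempty $X\subseteq\mathrm{Inf}$ receives an answer.*

*For fixed queries, the observer has $(\eta\delta)^{-O(1)}$ states.*

*Proof.* **From perturbed weights to instances.** A perturbed vector need not lie in $U_q$, so we map it back. For each possible support $S\subseteq E(q)$, fix a semialgebraic function $\psi_{q,S}(\eta,w)$ that chooses, whenever there is one, a distribution $p\in U_q$ with support $S$ and
$$p\le w\le(1+\eta)p .$$
If $P_q$ has support $S$ and $w=u_qP_q$ with $u_q\in\Gamma^S$, then $P_q$ is such a distribution. Hence $\tilde P_q=\psi_{q,S}(\eta,u_qP_q)$ is defined, and each of $P_q,\tilde P_q$ is at most $1+\eta$ times the other. If $|S|=1$, we put $\tilde P_q=P_q$ and introduce no variables for $q$.

Fix $X$ and supports for its random states. Evaluating $\Phi_X$ on the distributions chosen by $\psi$ and on rewards $r$ gives a semialgebraic function of $(\eta,r,w)$. Its value is determined by the signs of a finite list of polynomials. Over all $X$ and all supports, let $L\ge1$ bound the total length of the lists and $d\ge1$ the degrees. These numbers do not depend on $\eta$ or $\delta$. Put $\delta'=\delta/2L$, and let $N$ be the least power of two with $N\ge2|E|d/\delta'$.

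**Procedures.** The observer runs the following procedures in parallel, each once.

- *Set-up of a random state $q$.* Draw $K_0\ge1$ samples, where $n^2(1-\gamma)^{K_0}\le\delta/2$. Record as the support $S_q$ the successors seen, together with the targets of must edges. If $|S_q|\ge2$, generate a uniform $u_q\in\Gamma^{S_q}$ from fair bits. Each bit is obtained by von Neumann's method: draw pairs of samples until the two differ, and report whether the first is smaller in a fixed order.
- *Evaluation of a set $X$.* Wait until all states of $X$ have been visited and its random states are set up. Substitute $\eta$ and the rounded rewards into the list for $X$ and the recorded supports. Run the sign test with error $\delta'$ on each nonconstant polynomial that results, using the stored $u_q$. Announce the value indicated by the signs, or a default if they indicate none.

When the run is at a random state $q$, its next transition is given to the procedure that has waited longest for a sample from $q$. Ties are broken in a fixed order.

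Let $\theta_t$ have rewards $\tilde R$, distribution $\tilde P_q$ at each state whose set-up has finished by time $t$ with the correct support, and $P_q$ at the other random states. By independence, $\theta_t$ is an instance. Let $T$ be the first time $t$ at which a wrong support is recorded, or an answer other than $\Phi_X(\theta_t)$ is announced. Property 1 is immediate. Property 2 holds because $\theta_t$ no longer changes on $X$ once the evaluation of $X$ has started its tests.

**The players cannot bias the procedures.** Give each procedure a private infinite tape of independent $P_q$-samples for every $q$, and add spare tapes for unclaimed transitions. Generate the run by reading each transition from the tape of its recipient. The recipient is chosen before the transition, and no cell is read twice, so the run has the correct law.

The output that each procedure would produce if fully served is now a function of $\theta$ and the tapes. The players only influence whether and when it is produced. Among these outputs, some support is wrong with probability at most $\delta/2$. Given that all supports are right, the $u_q$ are uniform and independent of each other and of the evaluation tapes. Lemma 4 then bounds the probability of any wrong sign by $L\delta'=\delta/2$. Thus $\Pr[T<\infty]\le\delta$.

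If $X\subseteq\mathrm{Inf}$, every request for a sample from a state of $X$ is served. The set-ups halt almost surely, since $S_q$ is always contained in the true support. On $\{T=\infty\}$ the supports are right, and the tests halt almost surely by Lemma 4. This proves property 3.

**Size.** After substitution, all nonzero coefficients have absolute value between $\eta^{O(1)}$ and $O(1)$. Hence $N$ and all counter bounds are $(\eta\delta)^{-O(1)}$, while the number of registers is independent of $\eta$ and $\delta$. □

## 4 LEARNING AGAINST AN OPPONENT

Max cannot wait until the whole instance has been examined, because Min may keep part of the arena out of reach. We therefore attach advice to every set of states.

**Definition 3.** A *guide* assigns to each instance $\theta$ and nonempty $X\subseteq Q$ a set $A_\theta(X)$ of edges starting at Max states of $X$, such that

- $\theta\mapsto A_\theta(X)$ is a query on $X$,
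- $A_\theta(X)\subseteq A_\theta(Y)$ whenever $X\subseteq Y$, and
- $A_\theta(\{q\})\ne\varnothing$ for every Max state $q$.

Let $F_\theta(X)$ consist of $A_\theta(X)$, the positive-probability edges from random states of $X$, and the edges from Min states of $X$ into $X$.

**Definition 4.** The set $X$ is *final* for $\theta$ if $\varnothing\ne F_\theta(X)\subseteq X\times X$ and the graph $(X,F_\theta(X))$ is strongly connected. The resulting subgame is denoted by $\theta[X]$. The guide is *sound* if $\mathbf{Val}_{\theta[X]}\ge\mathbf{Val}_\theta$ on $X$ whenever $X$ is final for $\theta$.

Given a guide, let $\Phi_X(\theta)$ report $A_\theta(X)$, whether $X$ is final, and, if so, the first optimal positional strategy $\pi_X$ of Max in $\theta[X]$ in some fixed order. This is a query on $X$.

Our strategy runs the observer for these queries. It also stores:

- a *mode*, which is a set of states or $\bot$;
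- a set $\mathrm{Seen}(X)\subseteq X$ for each $X$;
- a queue of *ready* sets;
- a queue of *pending* edges at each Max state.

All queues are first-in first-out and ignore the insertion of an element already present. Initially the mode is $\bot$ and everything else is empty.

**Algorithm 1** One step of the strategy, on arrival at state $q$

1. Update the observer. Add $q$ to $\mathrm{Seen}(X)$ for all $X\ni q$. Append to the ready queue each $X$ that has an answer and satisfies $\mathrm{Seen}(X)=X$.
2. If the mode is a set not containing $q$, reset it to $\bot$.
3. If the mode is $\bot$ and the ready queue is nonempty, remove its head $X$ and *activate* it:
   - empty $\mathrm{Seen}(X)$;
   - append the edges announced for $X$ to the pending queues of their sources;
   - if $X$ was announced final and $q\in X$, set the mode to $X$.
4. If $q$ is a Max state, remove and take its first pending edge. If there is none, follow $\pi_X$ in mode $X$, and take the first edge of $A_{\theta_t}(\{q\})$ in mode $\bot$.

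The last choice depends only on $q$ and $\tilde R(q)$. The algorithm is therefore a deterministic finite-memory strategy. Its central feature is that permissions expire: the advice for $X$ is renewed only after all of $X$ has been visited again.

**Lemma 5.** *Every move of Max at a time $t<T$ belongs to $A_{\theta_t}(X)$ for some $X$. If the guide is sound, then almost surely on $\{T=\infty\}$,*
$$\mathbf{MP}\ge\limsup_t\mathbf{Val}_\theta(q_t)-6n\eta .$$

*Proof.* The first claim follows from Theorem 1(2). For the second, assume $T=\infty$ and let $\theta_\infty$ be the eventual value of $\theta_t$. All answers are correct for $\theta_\infty$. Write $A=A_{\theta_\infty}$ and $Y=\mathrm{Inf}$. Almost surely, $Y$ receives an answer, and every positive-probability edge from a random state of $Y$ is taken infinitely often. We consider only such runs.

Suppose that step 3 finds the mode equal to $\bot$ infinitely often. Then $Y$ is activated infinitely often, since it keeps rejoining a queue of bounded length. Each edge of $A(Y)$ is thus pending again and again, and its source is visited infinitely often. So each edge of $A(Y)$ is taken infinitely often and ends in $Y$. Hence $F_{\theta_\infty}(Y)\subseteq Y\times Y$.

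A set $X\not\subseteq Y$ is activated only finitely often, since $\mathrm{Seen}(X)$ must be refilled between activations. It therefore causes finitely many insertions of pending edges and finitely many periods in mode $X$, each of finite length. Consequently, every edge that Max takes infinitely often lies in $A(X)$ for some $X\subseteq Y$, and so in $A(Y)$.

All edges taken infinitely often thus belong to $F_{\theta_\infty}(Y)$. They connect $Y$ strongly, so $Y$ is final. But once the run stays in $Y$, the next activation of $Y$ sets the mode to $Y$ forever. This contradicts our supposition.

Therefore the mode is eventually a fixed set $X$ that is final for $\theta_\infty$. From then on the run stays in $X$ and no new edge becomes pending, so Max eventually follows $\pi_X$. The instances $\theta$ and $\theta_\infty$ have the same supports, so the graph of $\theta_\infty[X]$ also defines a subgame of $\theta$. In that subgame, $\pi_X$ guarantees from each $q\in X$ at least
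$$\mathbf{Val}_{\theta_\infty[X]}(q)-3n\eta\ \ge\ \mathbf{Val}_{\theta_\infty}(q)-3n\eta\ \ge\ \mathbf{Val}_\theta(q)-6n\eta .$$
There are finitely many subgraphs and positional strategies, so Lemma 2 completes the proof. □

This already gives a guarantee in every modal game, learnable or not.

**Theorem 2.** *For every modal game satisfying Section 2.3 and every $\varepsilon$, one can compute a deterministic strategy with $(1/\varepsilon)^{O(1)}$ memory elements such that, for all instances $\theta$, initial states and opponents,*
$$\Pr\Big[\mathbf{MP}\ge\max_{q\in\mathrm{Inf}}\mathbf{Val}_\theta(q)-\varepsilon\Big]\ge1-\varepsilon .$$

*Proof.* Let $A_\theta(X)$ contain all edges from Max states of $X$. In a final set only Min has lost moves, so this guide is sound. Apply Lemma 5 with $1/\eta=\lceil6n/\varepsilon\rceil$ and $1/\delta=\lceil1/\varepsilon\rceil$. □

If the value of each instance is the same at all states, as in a strongly connected MDP, this strategy is $\varepsilon$-optimal with probability at least $1-\varepsilon$. In general, however, it may lose value on its way to $\mathrm{Inf}$. In Example 1 it simply quits. We next avoid such losses whenever the game is learnable.

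## 5 LEARNABLE GAMES

### 5.1 OBSTRUCTIONS

Learning must fail if Max has to leave a set of states, but nothing observable inside it identifies a harmless exit.

**Definition 5.** An *obstruction* is a nonempty set $X\subseteq Q$ together with a nonempty set $\Theta$ of at most $n$ instances that agree on $X$, such that:

1. for each $\theta\in\Theta$, the function $\mathbf{Val}_\theta$ is constant on $X$;
2. each edge from a Max state of $X$ to $Q\setminus X$ is losing in some instance of $\Theta$;
3. one of the following holds:
   - (a) $X$ is a single Max state without a self-loop;
   - (b) for some $\theta\in\Theta$, the subgraph induced by $X$ is a subgame in which some state has a smaller value than in $\theta$.

**Lemma 6.** *If $(X,\Theta)$ is an obstruction, then $\Theta$ is not learnable.*

*Proof.* Let $\sigma$ have regret at most $\beta$ on $\Theta$. We bound $\beta$ from below.

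In case (b), take the instance $\theta$ named there. Let $v$ be its value on $X$, and let $v_0<v$ be the least value in the subgame. Start at a state of subgame value $v_0$. Min follows an optimal positional strategy of the subgame until the run leaves $X$, and then plays optimally for the true instance.

Only Max can leave $X$. Until then the subgame value stays equal to $v_0$. Indeed, Max cannot increase it, Min preserves it, and at a random state it is an average of values that are all at least $v_0$. By Lemma 2, almost every run that never leaves $X$ has $\mathbf{MP}\le v_0$.

Let $y$ be the probability of never leaving $X$, and $y_e$ the probability of first leaving it by the edge $e$. These probabilities are the same for all instances of $\Theta$, because the instances agree on $X$. In $\theta$, the expected payoff is at most $yv_0+(1-y)v$. Hence
$$y\le\beta/(v-v_0).$$
In case (a), start at the state of $X$ and let Min play optimally. Then $y=0$, and the $y_e$ are again common to all instances.

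In either case, take an exit $e$ and an instance in which it loses an amount $\ell_e>0$. If $v_e$ is the value on $X$ in that instance, the expected payoff there is at most $y+v_e-y_e\ell_e$. Hence
$$y_e\le(\beta+y)/\ell_e .$$
Since $y+\sum_ey_e=1$, these inequalities give a positive lower bound on $\beta$ that does not depend on $\sigma$. □

### 5.2 SAFE EDGES

Let $\mathrm{Safe}_\theta(X)$ be the set of edges from Max states of $X$ that are not losing in *any* instance agreeing with $\theta$ on $X$.

**Lemma 7.** *If $\mathcal G$ has no obstruction, then $\mathrm{Safe}$ is a sound guide.*

*Proof.* By quantifier elimination, $\mathrm{Safe}_\theta(X)$ is a query on $X$. It is clearly monotone in $X$. Suppose that $\mathrm{Safe}_\theta(\{q\})$ is empty for a Max state $q$. A self-loop is never losing, so $q$ has none. Choosing a witnessing instance for each of its at most $n-1$ edges gives an obstruction of type (a). Thus $\mathrm{Safe}$ is a guide.

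Let $X$ be final for $\theta$, and let $\theta'$ agree with $\theta$ on $X$. We claim that $\mathbf{Val}_{\theta'}$ is constant on $X$. Take a state $q$ that maximizes it over $X$.

- If $q$ belongs to a player, its edges in $F_\theta(X)$ do not decrease the value, since they are safe edges or Min edges.
- If $q$ is random, its value is the average of the values of its successors in $F_\theta(X)$, all of which lie in $X$.

In both cases, all successors of $q$ in $F_\theta(X)$ are maximizers too. Strong connectivity proves the claim.

It follows that every Max edge inside $X$ is safe, so $\theta[X]$ is the subgame induced by $X$, up to edges of probability zero. No safe edge leaves $X$. Thus, for each $q'\notin X$ that Max can enter from $X$, some instance agreeing with $\theta$ on $X$ gives $q'$ a smaller value than it gives to $X$. Together with $\theta$, these are at most $n$ instances. If soundness failed at $X$, they would form an obstruction of type (b). □

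The observer's answers concern a perturbed instance. An edge that it declares safe may therefore be slightly losing in the true instance, and may be taken an unbounded number of times. The next lemma shows that the *total* loss is still small. It is here that we need all answers to be exact for a common instance.

Write $V_t=\mathbf{Val}_\theta(q_t)$ and $V_\infty=\limsup_tV_t$.

**Lemma 8.** *Let $\theta'$ be $\eta$-close to $\theta$, and let $\nu\le\infty$ be a stopping time. If, before time $\nu$, Max takes no edge that is losing in $\theta'$, then in the instance $\theta$, against every opponent,*
$$\mathrm E[V_\nu]\ge V_0-9n\eta .$$

*Proof.* Put $W=\mathbf{Val}_{\theta'}$. Consider an auxiliary MDP on $Q$ with rewards $W$ and a single, minimizing controller. At every state the controller may stay put. It may also take any edge at a Min state, any edge that is not losing in $\theta'$ at a Max state, and the random move at a random state.

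With the probabilities of $\theta'$, the process $W(q_t)$ is a bounded submartingale under every strategy. Its limit is the mean payoff, so the minimal expected mean payoff is at least $W(q_0)$. The minimum is attained positionally. By Lemma 1, it is therefore at least $W(q_0)-3n\eta$ with the probabilities of $\theta$.

One strategy of the auxiliary MDP imitates both players until time $\nu$ and then stays put. Its mean payoff is $W(q_\nu)$ if $\nu<\infty$, and at most $\limsup_tW(q_t)$ otherwise. Replacing $W$ by $\mathbf{Val}_\theta$ at both ends costs at most another $6n\eta$. □

### 5.3 FINITE MEMORY SUFFICES

**Theorem 3.** *For a modal game $\mathcal G$ with $n$ states satisfying Section 2.3, the following are equivalent.*

1. *$\mathcal G$ is learnable.*
2. *Every nonempty set of at most $n$ instances is learnable.*
3. *$\mathcal G$ has no obstruction.*
4. *For every $\varepsilon$, some deterministic finite-memory strategy has regret at most $\varepsilon$ on the set of all instances.*

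*In this case, the strategy in (4) can be computed from $\mathcal G$ and $\varepsilon$, and $(1/\varepsilon)^{O(1)}$ memory elements suffice.*

*Proof.* The implications (4)⇒(1)⇒(2) are trivial, and (2)⇒(3) is Lemma 6.

Assume (3), and run Algorithm 1 with the guide $\mathrm{Safe}$, which is sound by Lemma 7. Fix an instance $\theta$, an initial state and an opponent. Put $T_0=0$. For $1\le j\le n+1$, let $T_j$ be the minimum of $T$ and the time of the $j$-th change of $\theta_t$, the latter being infinite if there is no such change. By Theorem 1(1), these are stopping times and $T_{n+1}=T$.

Condition on the history up to a finite $T_j$. It determines $\theta_{T_j}$. By Lemma 5, Max takes no edge that is losing in $\theta_{T_j}$ at the times $T_j\le t<T_{j+1}$, so Lemma 8 applies to this stretch. If $T_j=\infty$, then $V_{T_{j+1}}=V_{T_j}$. Summing over $j=0,\dots,n$ gives
$$\mathrm E[V_T]\ge\mathbf{Val}_\theta(q_0)-9n(n+1)\eta .$$
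By Lemma 5, and because payoffs and values lie in $[0,1]$, almost surely
$$\mathbf{MP}\ge V_T-6n\eta-\mathbf 1[T<\infty].$$
Therefore $\mathrm E[\mathbf{MP}]\ge\mathbf{Val}_\theta(q_0)-24n^2\eta-\delta$. Choose $1/\eta=\lceil48n^2/\varepsilon\rceil$ and $1/\delta=\lceil2/\varepsilon\rceil$. Computability and the memory bound follow from Theorem 1. □

**Example 1, continued.** Handing the move to the opponent is never losing, since every route returns to $s$ almost surely. So there is no obstruction of type (a). One of type (b) would have to omit the quitting state and contain a route that averages less than $1/2$. But then quitting is optimal in every instance that agrees on this route. Hence the game is learnable, and for each $\varepsilon$ one automaton works for all values of the $p_i$.

### 5.4 DECIDING LEARNABILITY

**Theorem 4.** *Consider modal games satisfying Section 2.3, with the sets $U_q$ given by quantifier-free formulas. Deciding learnability is in PSPACE. It is coNP-hard even if all probabilities are known.*

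*Proof.* We use the multichain linear program (Puterman, 2005, Section 9.3). The value vector of a maximizing MDP is the least $g$ for which some $h$ satisfies $g\ge Pg$ and $g+h\ge R+Ph$ for every choice of actions.

Consequently, a vector $g$ is the value of a game exactly when it has two certificates. The first is a positional strategy of Min and a vector $h$ showing that $g$ is an upper bound. The second is the symmetric certificate for Max.

Enumerate the discrete data of a potential obstruction: the set $X$, the supports, the witnessing instance for each exit, and the positional strategies in the certificates for the instances and the subgame. These take polynomial space. The remaining conditions form an existential sentence over the reals of polynomial size, which is decidable in PSPACE (Canny, 1988).

For hardness we reduce from the complement of MAX-CUT. Take a graph with $m$ edges and an integer $1\le b\le m$. Create an absorbing state with unknown reward $x_i\in[0,1]$ for each vertex $i$, and absorbing states with known rewards $0$ and $b/2m$. For each edge $ij$, create a Min state with successors $i$ and $j$. The only Max state has no incoming edges and has two random successors. Known distributions give these successors the values
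$$\frac12\Big(\frac b{2m}+\frac1m\sum_{ij}\min(x_i,x_j)\Big)\qquad\text{and}\qquad\frac1{2m}\sum_{ij}\frac{x_i+x_j}2 .$$
All other rewards are zero.

The first value minus the second is $\big(b-\sum_{ij}|x_i-x_j|\big)/4m$. By convexity, the maximum of this sum over $x$ is the size of a maximum cut. If that size is at most $b$, always taking the first edge has regret zero. Otherwise the first edge is losing for some $x$, while the second is losing for $x=0$. This is an obstruction of type (a). □

## 6 LIMITS OF FINITE MEMORY

All examples in this section are MDPs. The first two identify situations in which a probability bound is really needed.

**Proposition 1.**

1. *Without the bound $\gamma$ on may edges, there is a learnable modal game in which every finite-memory strategy has regret at least $1/4$.*
2. *There is a strongly connected modal game without may edges in which, for $\varepsilon<1/2$, no finite-memory strategy achieves $\mathbf{MP}\ge\mathbf{Val}_\theta(q_0)-\varepsilon$ almost surely in all instances.*

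*Proof.* Both examples start at a Max state $s$ with reward $1/2$, which can loop or move to $s'$. The state $s'$ has reward $0$. It moves to $z$ with unknown probability $p\in(0,1)$ and loops otherwise.

A finite-memory strategy induces a finite Markov chain on pairs of a state and a memory element. Consider a recurrent class that involves $s'$. From each of its pairs at $s$, the strategy leaves $s$ within $|M|$ steps with a probability bounded below independently of the instance. Stays at $s$ therefore have expected length at most some constant $C$, whereas stays at $s'$ have expected length $1/p$. If stays at $z$ have expected length at most $2$, the mean payoff of the class is at most $(C+2)p$.

(1) Let $z$ have reward $0$. It moves to an absorbing state of reward $1$ with unknown probability $r\in[0,1/2]$, and to $s$ otherwise. The value at $s$ is $1$ if $r>0$ and $1/2$ if $r=0$. The strategy that leaves $s$ on its $j$-th visit exactly when $j$ is a square attains the value almost surely in both cases.

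For a finite-memory strategy, let $a$ be the probability of eventually remaining at $s$ in the instance $(p,0)$. The regret there is at least $(1-a)/2-(C+2)p$. Runs that remain at $s$ visit $z$ finitely often, so their probability in $(p,r)$ tends to $a$ as $r\downarrow0$. The regret is thus also at least $a/2$. Average the two bounds and let $p\to0$.

(2) Let $z$ have reward $1$. It moves to $s$ with unknown probability $r\in(0,1)$ and loops otherwise. Whether the strategy remains at $s$ forever with positive probability does not depend on $(p,r)$. If it does, it fails for $p=1/2$ and small $r$, where the value is close to $1$. If it does not, it fails for $r=1/2$ and small $p$, where $\mathbf{MP}\le(C+2)p$ almost surely and the value is at least $1/2$. □

One might expect Theorem 3 to follow from a general approximation of arbitrary strategies by finite automata. The first part of the next result rules this out.

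**Proposition 2.**

1. *For every $\beta>0$ there is a modal game without may edges in which some strategy has regret at most $\beta$, while every finite-memory strategy has regret at least $1/4$.*
2. *Without independence between states, there is a learnable semialgebraic set of instances, with known topology and all nonzero probabilities at least $1/4$, on which every finite-memory strategy has regret at least $1/4$.*

*Proof.* In both examples, Max can repeatedly toss a coin with heads probability $1/2+x$, earning reward $0$, or quit to an absorbing state of reward $1/2$. Each outcome of the toss is a separate state leading back to Max. Let $D_t$ be the number of heads minus the number of tails after $t\ge1$ tosses. For a small rational $\rho>0$, put
$$b_t=\sqrt{2t\ln\big(t(t+1)/\rho\big)} .$$
If $x>0$, Hoeffding's inequality and a union bound give $\Pr[\exists t:D_t\le-b_t]\le\rho$.

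(1) Let $0<|x|\le\rho$. With probability $x^4$, a toss instead ends in one of two absorbing states, with rewards $1$ and $0$. Given this event, reward $1$ has probability $1-x$ if $x>0$ and $|x|$ if $x<0$. This is a semialgebraic set of distributions at a single random state, and all its edges are must edges. The value at the Max state is $1-x$ for $x>0$ and $1/2$ for $x<0$.

Consider quitting as soon as $D_t\le-b_t$. For $x>0$ the regret is at most $\rho$. For $x<0$, take $t=\lceil|x|^{-3}\rceil$. Absorption within $t$ tosses has probability $O(|x|)$. Without absorption, $D_t$ has mean at most $-2x^{-2}$ and variance at most $t$, while $b_t=O\big(|x|^{-3/2}\sqrt{\ln(1/|x|)}\big)$. By Chebyshev's inequality, Max quits in time with probability $1-O(|x|)$. The regret is thus $O(\rho)$, which is at most $\beta$ for small $\rho$.

Now feed fair tosses to a finite-memory strategy. Almost surely, after finitely many tosses, it either quits or reaches a configuration from which no sequence of tosses makes it quit. Let $a$ be the probability that it quits. The law of any fixed number of tosses converges to the fair law as $x\to0$, so the probability of quitting in the instance $x$ tends to $a$. The regret tends to $a/2$ as $x\downarrow0$ and to $(1-a)/2$ as $x\uparrow0$. One of these is at least $1/4$.

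(2) Let $0<|x|\le1/4$, and let tosses never be absorbed. Add a second exit, to an absorbing state with reward $1$ if $x>0$ and $0$ if $x<0$. Tossing until $|D_t|\ge b_t$ stops almost surely and finds the sign of $x$ with probability at least $1-\rho$. So the set of instances is learnable.

For a finite-memory strategy, the probabilities of the two exits converge as above to some $a,a'$ with $a+a'\le1$. The two limiting regrets are $1-a/2-a'$ and $(1-a)/2$, and their sum is at least $1/2$. □

## 7 CONCLUSION

In turn-based mean-payoff games with independent semialgebraic uncertainty, and with a probability bound only on edges that may be absent, learnability implies learnability by deterministic finite automata. Neither arbitrarily rare transitions, nor irreversible decisions, nor an opponent who controls the samples force the learner to count without bound.

Three questions remain. Our exponent in $(1/\varepsilon)^{O(1)}$ comes from quantifier elimination and from treating every set of states separately, and we do not know the optimal dependence on the game. Our proof uses learnability from every initial state, and we have not settled the variant with a single initial state. Finally, Proposition 2(1) couples the probabilities at one state. When only the topology is prescribed, it is open whether finite memory can approach the optimal regret of a game that is not learnable.
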